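# A short proof of validity for change detection by conformal e-prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Vovk's result that, for IID observations, the Roberts–Shiryaev procedure with threshold $c>1$ raises false alarms with asymptotic frequency at most $1/c$. A single induction shows that the number $A_N$ of alarms on $N$ exchangeable observations satisfies $\mathbb E(1+ct)^{A_N}\le(1+t)^N$ for all $t\ge0$. The asymptotic bound follows, both in probability and almost surely.

## 1 Introduction

The Roberts–Shiryaev procedure, introduced by Vovk [7], uses a conformal e-predictor to monitor a stream of observations for departures from the IID assumption. The main result of [7], Proposition 1, says that for IID observations the limiting frequency of its alarms is at most $1/c$ in probability, where $c>1$ is the threshold.

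The proof in [7] is a reduction. It reverses the time, compares the procedure with the Shiryaev–Roberts procedure [6, 5], and appeals to a limit theorem from [8]. That theorem is needed in a more general and uniform form, for which the reader has to go through its proof again.

In this note we keep Vovk's reversal and comparison, and replace the limit theorem by the inequality
$$1+t(1+r)\le(1+t)(1+tr),\qquad t,r\ge0 .$$
Apart from the symmetry of the observations, the only probabilistic tool needed for Vovk's statement is Markov's inequality. The argument requires only exchangeability and allows the e-values to vanish. It also gives a bound for every finite horizon, the kind of result asked for in [7, Section 5].

Section 2 contains the whole proof. Section 3 observes that it applies unchanged to the MUSUC procedure, and Section 4 compares it with earlier work. Appendix A covers the two modified procedures of [7] and shows that for them the bound is asymptotically exact.

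## 2 Roberts–Shiryaev procedure

We work in the setting of [7]. The observations $Z_1,Z_2,\dots$ are random elements of a measurable space $\mathbf Z$. We call $Z_1,\dots,Z_N$ *exchangeable* if permuting them does not change their joint distribution. The infinite sequence is exchangeable if this holds for every $N$, as it does in the IID case.

A *conformal e-predictor* is a measurable map $f$ that assigns to each $(z_1,\dots,z_n)\in\mathbf Z^n$, $n\ge1$, a vector $(\alpha_1,\dots,\alpha_n)\in[0,\infty)^n$ with $\alpha_1+\dots+\alpha_n=n$. It must be *equivariant*: permuting the $z_i$ permutes the $\alpha_i$ in the same way. Fix such an $f$, and let $E_n$ be the last component of $f(Z_1,\dots,Z_n)$.

Fix $c>1$, and call an interval $\{a,\dots,b\}$ of positive integers *heavy* if
$$E_a+E_aE_{a+1}+\dots+E_a\cdots E_b\ge c. \tag{1}$$
The *Roberts–Shiryaev procedure* raises its alarms at the times
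$$\sigma_k:=\min\bigl\{n>\sigma_{k-1}\bigm|\{\sigma_{k-1}+1,\dots,n\}\text{ is heavy}\bigr\},\qquad k=1,2,\dots,$$
where $\sigma_0:=0$ and $\min\emptyset:=\infty$. The number of alarms up to time $N$ is $A_N:=\max\{k\mid\sigma_k\le N\}$.

**Proposition 1.** *If $Z_1,\dots,Z_N$ are exchangeable, then*
$$\mathbb E\,(1+ct)^{A_N}\le(1+t)^N\qquad\text{for all }t\ge0. \tag{2}$$
*If the whole sequence $Z_1,Z_2,\dots$ is exchangeable (in particular, if it is IID), then*
$$\limsup_{N\to\infty}\frac{A_N}{N}\le\frac1c\qquad\text{in probability and almost surely.} \tag{3}$$

Here "in probability" has the same meaning as in [7, Proposition 1]:
$$\forall\epsilon>0\ \exists N_0\ \forall N\ge N_0:\quad \mathbb P\left(\frac{A_N}{N}>\frac1c+\epsilon\right)\le\epsilon. \tag{4}$$

To see where the proof comes from, notice that (2) would be an equality if the alarms were independent events of probability $1/c$: each step would multiply the expectation by $1+t$. We will count alarms backwards in time, with a counter $K$ that advances whenever a statistic $R$ would reach $c$. When $R$ is already close to $c$, the next advance may be certain, so $(1+ct)^K$ alone can grow too fast. The remedy is to count an unfinished run as the fraction $R/c$ of an alarm. Interpolating linearly between $(1+ct)^K$ and $(1+ct)^{K+1}$ gives $(1+ct)^K(1+tR)$, and this quantity grows at the right rate.

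*Proof of Proposition 1.* Fix $N$ and $t\ge0$. We first check that, for $n\le N$ and any bounded measurable function $G$ of $E_{n+1},\dots,E_N$ (a constant if $n=N$),
$$\mathbb E(E_nG)=\mathbb E\,G. \tag{5}$$
Write $(\alpha_1,\dots,\alpha_n):=f(Z_1,\dots,Z_n)$. By equivariance, swapping $Z_n$ with $Z_i$, $i\le n$, turns $E_n$ into $\alpha_i$ and leaves $E_{n+1},\dots,E_N$ unchanged. By exchangeability, $\mathbb E(E_nG)=\mathbb E(\alpha_iG)$. Averaging over $i=1,\dots,n$ gives (5).

Set $(K_{N+1},R_{N+1}):=(0,0)$ and, for $n=N,\dots,1$,
$$(K_n,R_n):=\begin{cases}\bigl(K_{n+1},\ E_n(1+R_{n+1})\bigr)&\text{if }E_n(1+R_{n+1})<c,\\[2pt] \bigl(K_{n+1}+1,\ 0\bigr)&\text{otherwise.}\end{cases} \tag{6}$$
Thus $K_n\in\{0,\dots,N\}$ and $R_n\in[0,c)$ are functions of $E_n,\dots,E_N$. The second case of (6) occurs somewhere in each heavy interval $\{a,\dots,b\}\subseteq\{1,\dots,N\}$, since otherwise
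$$R_a=E_a+E_aE_{a+1}+\dots+E_a\cdots E_b\,(1+R_{b+1})\ge c .$$
The alarms up to time $N$ provide $A_N$ disjoint heavy intervals, and so $A_N\le K_1$.

Now put
$$M_n:=(1+ct)^{K_n}(1+tR_n).$$
In both cases of (6),
$$M_n\le(1+ct)^{K_{n+1}}\bigl(1+tE_n(1+R_{n+1})\bigr). \tag{7}$$
Indeed, in the first case this is an equality, and in the second it follows from $c\le E_n(1+R_{n+1})$. When we take expectations in (7), identity (5) lets us replace $E_n$ by $1$:
$$\mathbb E\,M_n\le\mathbb E\Bigl[(1+ct)^{K_{n+1}}\bigl(1+t(1+R_{n+1})\bigr)\Bigr]\le(1+t)\,\mathbb E\,M_{n+1}. \tag{8}$$
Since $M_{N+1}=1$ and $M_1\ge(1+ct)^{K_1}\ge(1+ct)^{A_N}$, this proves (2).

Finally, let $q>1/c$. By (2) and Markov's inequality,
$$\mathbb P(A_N\ge qN)\le\left(\frac{1+t}{(1+ct)^q}\right)^N. \tag{9}$$
At $t=0$ the fraction equals $1$ and has derivative $1-cq<0$, so it is less than $1$ for some $t>0$ that does not depend on $N$. Hence the probabilities in (9) tend to zero geometrically. Taking $q=1/c+\epsilon$ gives (4). The Borel–Cantelli lemma, applied with $q=1/c+1/j$ for $j=1,2,\dots$, gives the almost sure statement. ∎

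It is easy to extract explicit bounds for exchangeable $Z_1,\dots,Z_N$. Put $p:=1/c$ and let $q\in(p,1)$. Choosing $t=(q-p)/(1-q)$ in (9) gives
$$\mathbb P(A_N\ge qN)\le e^{-ND(q)}\le e^{-2N(q-p)^2},\qquad D(q):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$
The second inequality holds because $D(p)=D'(p)=0$ and $D''(q)=1/(q(1-q))\ge4$. As $A_N\le N$, it follows that any positive integer $N_0\ge\ln(1/\epsilon)/(2\epsilon^2)$ will do in (4).

Moreover, the two sides of (2) agree at $t=0$, and comparing their derivatives there gives
$$\mathbb E\,A_N\le N/c .$$
In particular, $\mathbb P(\sigma_1\le N)\le N/c$, which is the fixed-horizon inequality discussed by Ramdas [4].

## 3 MUSUC procedure

The counterpart in [7] of Page's CUSUM procedure [3] is the *MUSUC procedure*, whose alarm times are given by $\sigma_0:=0$ and
$$\sigma_k:=\min\{n>\sigma_{k-1}\mid E_{\sigma_{k-1}+1}\cdots E_n\ge c\},\qquad k=1,2,\dots.$$
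There is no need to compare these times with those of the Roberts–Shiryaev procedure.

**Proposition 2.** *Proposition 1 remains true, under the same exchangeability assumptions, when $A_N$ counts the alarms of the MUSUC procedure.*

*Proof.* The proof of Proposition 1 uses only one property of $A_N$: the set $\{1,\dots,N\}$ contains $A_N$ disjoint heavy intervals. For MUSUC, each interval $\{\sigma_{k-1}+1,\dots,\sigma_k\}$ with $\sigma_k\le N$ is heavy, because the last term of the sum in (1) is already at least $c$. ∎

## 4 Comparison with earlier arguments

Several ingredients of Section 2 are borrowed. Identity (5) is the reverse martingale property used in [7], and reversing the time is an established technique in conformal prediction [9, Section 8.7]. Recursion (6) is the classical recursion for the Shiryaev–Roberts statistic, run backwards and restarted after each alarm. The inequality $A_N\le K_1$ is Vovk's comparison [7]. The passage from a generating function to a tail bound is Chernoff's [1], and chords of the exponential function are familiar from Hoeffding [2].

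Our contribution is the quantity $M_n$ and the two lines (7)–(8), which do the work that [7] delegates to [8, Proposition 4.4]. These are the main differences:

- The established route to the frequency of alarms (see [8] and the summary in [11, Section 2]) first bounds the mean time between alarms by optional stopping and then applies a law of large numbers. The second step takes care, since the times between alarms need not be independent, identically distributed, or bounded. Our proof never considers their distribution and uses neither tool.
- The reversed process changes with $N$, so a limit theorem for one fixed martingale is not enough. This is why [7] needs a uniform version of the result of [8]. Inequality (2) concerns a single $N$, and no question of uniformity arises.
- The proof in [7] is written for positive $E_n$. We never divide by $E_n$, so zeros need no special treatment.

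In fact, (7)–(9) also prove the limit theorem that they replace. Given a positive martingale $S_0,S_1,\dots$, put $E_n:=S_{N+1-n}/S_{N-n}$ for $n=1,\dots,N$. Then (5) holds by the martingale property, and $K_1$ is the number of alarms raised up to time $N$ by the usual Shiryaev–Roberts procedure applied to $S$. This number therefore satisfies (2) and (3).

The note [7] was later expanded into [10], whose Section 5 treats the validity of a CUSUM-type procedure. The comparison above is with the text of June 2020. We have not examined the proofs in [10], and we claim no priority for the almost sure form of (3) or for weakening the IID assumption to exchangeability.

## 5 Conclusion

Under exchangeability, the number of alarms raised by the Roberts–Shiryaev and MUSUC procedures obeys the same Chernoff upper-tail bound as the number of successes in $N$ independent trials with success probability $1/c$. Asymptotic validity is an immediate consequence. Our argument concerns false alarms only and gives no information about the delay in detecting a real change.

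## References

[1] Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

[2] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[3] Ewan S. Page. Continuous inspection schemes. *Biometrika*, 41:100–115, 1954.

[4] Aaditya Ramdas. Why ARL control (alone) can be meaningless in sequential change detection, and a fix. arXiv:2612.19498, December 2026.

[5] S. W. Roberts. A comparison of some control chart procedures. *Technometrics*, 8:411–430, 1966.

[6] Albert N. Shiryaev. On optimum methods in quickest detection problems. *Theory of Probability and Its Applications*, 8:22–46, 1963.

[7] Vladimir Vovk. Conformal e-prediction for change detection. On-line Compression Modelling Project (New Series), Working Paper 29, version of June 6, 2020.

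[8] Vladimir Vovk. Testing randomness. On-line Compression Modelling Project (New Series), Working Paper 24, June 2019 (proposition number as cited in [7]). Journal version: Testing randomness online, *Statistical Science*, 36:595–611, 2021.

[9] Vladimir Vovk, Alex Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World*. Springer, New York, 2005.

[10] Vladimir Vovk, Ilia Nouretdinov, and Alex Gammerman. Conformal e-testing. arXiv:2006.02329v2, November 2024.

[11] Vladimir Vovk, Ilia Nouretdinov, and Alex Gammerman. Validity and efficiency of the conformal CUSUM procedure. arXiv:2412.03464, December 2024. Conference version: *Proceedings of Machine Learning Research*, 266:576–594, 2025.

## A Modified Roberts–Shiryaev and MUSUC procedures

In [7, Appendix A] the interval that triggers an alarm may start anywhere after the previous alarm. For the *modified Roberts–Shiryaev procedure*, $\sigma_k$ is the first $n>\sigma_{k-1}$ such that $\{m,\dots,n\}$ is heavy for some $m\in\{\sigma_{k-1}+1,\dots,n\}$. The *modified MUSUC procedure* requires instead that $E_m\cdots E_n\ge c$ for some such $m$.

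**Proposition 3.** *Proposition 1 remains true, under the same exchangeability assumptions, for both modified procedures.*

*Proof.* For either procedure, each interval $\{\sigma_{k-1}+1,\dots,\sigma_k\}$ with $\sigma_k\le N$ contains a heavy interval. So $\{1,\dots,N\}$ again contains $A_N$ disjoint heavy intervals. ∎

For these two procedures, neither the base $1+t$ in (2) nor the constant $1/c$ in (3) can be lowered.

**Proposition 4.** *Let $c>1$, and let $Z_1,Z_2,\dots$ be independent and uniform on $[0,1]$. There is a conformal e-predictor for which both modified procedures satisfy $A_N/N\to1/c$ almost surely and*
$$\lim_{N\to\infty}\bigl(\mathbb E\,(1+ct)^{A_N}\bigr)^{1/N}=1+t\qquad\text{for all }t\ge0 .$$

*Proof.* Put $k_n:=\lfloor n/c\rfloor$. If $k_n\ge1$ and $z_1,\dots,z_n$ are distinct, let $f$ assign $n/k_n$ to the $k_n$ largest of them and $0$ to the rest. Otherwise, let it assign $1$ to all of them.

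Let $B_n$ be the indicator that $Z_n$ is among the $k_n$ largest of $Z_1,\dots,Z_n$. The ranks of $Z_n$ among $Z_1,\dots,Z_n$, $n=1,\dots,N$, are independent and uniform, because their $N!$ possible sequences correspond bijectively to the $N!$ equally likely orderings of the observations. Hence the $B_n$ are independent, with means $k_n/n\to1/c$.

If $B_n=1$, then almost surely $E_n\ge c$, and both procedures raise an alarm at time $n$ (take $m=n$). Therefore $A_N\ge B_1+\dots+B_N$ almost surely. The strong law of large numbers gives $\liminf A_N/N\ge1/c$ almost surely, and independence gives
$$\bigl(\mathbb E\,(1+ct)^{A_N}\bigr)^{1/N}\ge\prod_{n=1}^N\Bigl(1+ct\,\frac{k_n}{n}\Bigr)^{1/N}\longrightarrow1+t .$$
Proposition 3 supplies the matching upper bounds. ∎
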